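\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\rM}{\mathrm M}
\newcommand{\rB}{\mathrm B}
\newcommand{\sH}{\mathsf H}
\newcommand{\tp}{^{\mathsf T}}

\title[An Elementary Convergence Proof for Averaged Mirror Descent]{Averaged Mirror Descent for Entropic Gromov--Wasserstein Problems: An Elementary Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Averaged Mirror Descent (AMD) is a solver for Entropic Gromov--Wasserstein (EGW) problems which repeatedly averages its current iterate with an entropic optimal transport plan. Marks, Rioux, and Passeggeri recently proved that it converges for arbitrary costs, even when these plans are computed inexactly. They treat exact and inexact plans by separate arguments, relying on Pinsker's inequality, the theory of conditional gradient methods, and the Fannes--Audenaert continuity bound for the entropy. We obtain both results, with the same step sizes and constants, from one computation in single-variable calculus whose only further input is the Cauchy--Schwarz inequality. The proof needs fewer hypotheses. It also shows that an inner accuracy $\eta$ contributes $O(\eta^2)$ to the squared residual, uniformly in the number $k$ of variables, whereas the earlier bound is of order $\eta\log(k/\eta)$.
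\end{abstract}

\maketitle

\section{Introduction}

Optimal Transport (OT) compares two probability distributions through the cheapest way of coupling them. Adding an entropic penalty gives the Entropic OT (EOT) problem, which Sinkhorn's algorithm solves efficiently \cite{cuturi}. When the distributions live on unrelated spaces there may be no natural transport cost, and the Gromov--Wasserstein (GW) problem \cite{memoli} looks instead for the coupling which best preserves pairwise relations. Its regularized version, the Entropic GW (EGW) problem, is usually attacked with the Mirror Descent (MD) iteration of \cite{peyre,solomon}, which solves one EOT problem per step.

Since the EGW objective is non-convex in general, convergence of such solvers is not automatic. Dual gradient methods with guarantees were given in \cite{rgk} for Euclidean distributions and in \cite{rmpg} for arbitrary finite spaces. Houry, Feydy, and Vialard \cite{houry} proved convergence of MD for costs of conditionally negative type, and exhibited oscillations for a cost outside this class. Marks, Rioux, and Passeggeri \cite{mrp} then introduced Averaged Mirror Descent (AMD) and proved an $O(1/J)$ bound on its best squared residual over $J$ steps, for every cost.

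The analysis in \cite{mrp} has two parts. For exact subproblems, AMD is a generalized conditional gradient method, a class studied in \cite{mine,ghadimi,lehuu}. The rate is deduced from two results of Ghadimi \cite{ghadimi}, once strong convexity has been derived from Pinsker's inequality. For inexact subproblems the iterates need not be couplings, and a second descent argument is carried out at these infeasible points. Their objective values must then be compared with those of nearby couplings. The entropy is not Lipschitz, so this step uses the Fannes--Audenaert inequality \cite{audenaert}, which introduces a logarithm and the dimension into the bound. This raises two questions: (1) does one elementary argument cover both cases, and (2) is the modulus of continuity of the entropy a real part of the error?

We answer the first question positively and the second negatively. The idea is to evaluate the objective only along the running average of the \emph{exact} solutions of the subproblems that the algorithm encounters. This average is always a coupling. From its point of view, inexactness merely perturbs the cost vector, so the error enters through a bilinear term and never through the entropy. What remains is to differentiate the objective along a segment. The whole argument is Lemma~\ref{lem:main}, and the convergence theorems follow by substituting the step size.

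The ingredients have precedents. The running average itself appears in \cite{mrp}, where it supplies the comparison points just mentioned. Proving descent for an auxiliary sequence is the principle of perturbed iterate analysis \cite{mania,stich}, and Liang and Yang \cite{liang} apply it with feasible auxiliary sequences to a projected gradient method for unregularized GW. Bounding the Hessian of the entropy by Cauchy--Schwarz is classical, see \cite{nesterov}. For exact subproblems, our one-step estimate \eqref{eq:descent} is also a consequence of inequality (2.16) and Lemma~1(b) in \cite{ghadimi}, so in that case our contribution is only the direct derivation. The main gain is that the same derivation settles the inexact case at the price of one extra term.

\section{Entropic transport and Gromov--Wasserstein problems}

\noindent\textit{Entropic Gromov--Wasserstein.}
Let $\mu_0,\mu_1$ be probability distributions on finite sets $\mathcal X_0,\mathcal X_1$ with $k=|\mathcal X_0||\mathcal X_1|\ge2$. Their couplings form a nonempty compact convex set $\cK$ of probability vectors in $\R^k$. Given kernels $\kappa_i:\mathcal X_i\times\mathcal X_i\to\R$ and $p,\varepsilon>0$, the EGW problem is, up to an additive constant,
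\[
\min_{x\in\cK}F(x),\qquad F(x)\coloneqq\tfrac12x\tp\rM x-\varepsilon\sH(x),\qquad \sH(x)\coloneqq-\sum_{i=1}^kx_i\log x_i .
\]
Here $0\log0=0$, and $\rM$ is the symmetric part of the matrix with entry $2|\kappa_0(a,a')-\kappa_1(b,b')|^p$ in position $((a,b),(a',b'))$. We put $L\coloneqq\|\rM\|_{\max}=\max_{i,l}|\rM_{il}|$, so that
\begin{equation}\label{eq:bilinear}
|v\tp\rM w|\le L\|v\|_1\|w\|_1\qquad\text{for all }v,w\in\R^k.
\end{equation}

\medskip
\noindent\textit{Entropic optimal transport.}
Linearizing the quadratic term at $x\in\R^k$ gives an EOT problem with cost vector $\rM x$. Its solution,
\[
T(x)\coloneqq\argmin_{w\in\cK}\left\{x\tp\rM w-\varepsilon\sH(w)\right\},
\]
exists by compactness and is unique by strict convexity. Our theorems use no further structure: they hold for every symmetric $\rM$ and every nonempty compact convex set $\cK$ of probability vectors.

\section{Averaged Mirror Descent}

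Algorithm~\ref{alg:amd} is the method of \cite{mrp} with a constant step size. The choice $\alpha=1$ is MD, and $\eta=0$ means that the subproblems are solved exactly. Throughout, $D\coloneqq F(x_0)-\min_{\cK}F$ denotes the initial gap.

\medskip
\begin{algorithm}[H]
\caption{Averaged Mirror Descent \cite{mrp}}\label{alg:amd}
\KwIn{$x_0\in\cK$, number of steps $J\ge1$, step size $\alpha\in(0,1]$, accuracy $\eta\ge0$}
\For{$j=0,\dots,J-1$}{
$\tilde x_j\gets$ any vector with $\|\tilde x_j-T(x_j)\|_1\le\eta$\;
$x_{j+1}\gets(1-\alpha)x_j+\alpha\tilde x_j$\;
}
\end{algorithm}

\subsection{Convergence with exact subproblems}
We begin with Theorem~1 of \cite{mrp}, whose proof is given in Section~\ref{sec:proof-exact}. When $L=0$ we read $\varepsilon/(4L)$ as $+\infty$.

\begin{theorem}[Exact AMD]\label{thm:exact}
If $\eta=0$ and $\alpha=\min\{\varepsilon/(4L),1\}$, then Algorithm~\ref{alg:amd} satisfies
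\[
\min_{0\le j<J}\|x_j-\tilde x_j\|_1^2\le\frac{8D}{3J\varepsilon}\max\left\{\frac{4L}{\varepsilon},1\right\}.
\]
\end{theorem}

\begin{remark}[Meaning of the residual]
As explained in \cite{ghadimi,mrp}, a small residual certifies approximate stationarity. Indeed, the coupling $y=T(x_j)$ minimizes the $j$-th subproblem, and $F$ is the objective of that subproblem plus a quadratic whose gradient at $y$ is $\rM(y-x_j)$. By \eqref{eq:bilinear}, the one-sided derivative of $F$ at $y$ in any direction $w-y$ with $w\in\cK$ is therefore at least $-2L(\|x_j-\tilde x_j\|_1+\eta)$.
\end{remark}

\subsection{Convergence with inexact subproblems}
Sinkhorn's algorithm is stopped after finitely many steps, so in practice $\eta>0$ and the iterates may leave $\cK$. The next result is proved in Section~\ref{sec:proof-inexact}. Its second bound is Theorem~4 of \cite{mrp}, where the accuracy is written as $\eta=e^\delta-1$.

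\begin{theorem}[Inexact AMD]\label{thm:inexact}
If $\alpha=\frac{\varepsilon}{2(L+\varepsilon)}$, then for every $\eta\ge0$ Algorithm~\ref{alg:amd} satisfies
\begin{equation}\label{eq:inexact}
\min_{0\le j<J}\|x_j-\tilde x_j\|_1^2\le\frac{4D}{J\varepsilon\alpha}+\frac{8L\eta}{\varepsilon}+6\eta^2 .
\end{equation}
In particular, for $0<\eta\le\frac12$,
\begin{equation}\label{eq:mrp}
\min_{0\le j<J}\|x_j-\tilde x_j\|_1^2\le\frac{4\left(D+\omega_\varepsilon(\eta)\right)}{J\varepsilon\alpha}+\frac8\varepsilon\,\omega_\varepsilon(\eta),
\end{equation}
where $\omega_\varepsilon(\eta)\coloneqq L\eta+\varepsilon\left(\frac\eta2\log(k-1)-\frac\eta2\log\frac\eta2-(1-\frac\eta2)\log(1-\frac\eta2)\right)$.
\end{theorem}

Unlike the proof in \cite{mrp}, ours does not require $\tilde x_j$ to be a probability vector. It also yields a better dependence on $\eta$, for a whole range of step sizes; see Section~\ref{sec:proof-sharp}. To state this, set
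\[
\theta\coloneqq\varepsilon-\frac\alpha2(L+\varepsilon).
\]

\begin{theorem}[Linear dependence on the accuracy]\label{thm:sharp}
If $\alpha\in(0,1]$ is such that $\theta>0$, then for every $\eta\ge0$ Algorithm~\ref{alg:amd} satisfies
\[
\min_{0\le j<J}\|x_j-\tilde x_j\|_1\le\sqrt{\frac{D}{J\alpha\theta}}+\left(2+\frac L\theta\right)\eta .
\]
\end{theorem}

The condition $\theta>0$ reads $\alpha<2\varepsilon/(L+\varepsilon)$. It is the $\ell_1$ counterpart of the step size range found for exact subproblems in Theorem~1 of \cite{lehuu}.

\begin{remark}[Approximation error]
For fixed $L$, $\varepsilon$, and $\alpha$, Theorem~\ref{thm:sharp} leaves an error $O(\eta^2)$ in the squared residual as $J\to\infty$, independently of $k$. The corresponding term in \eqref{eq:mrp} is of order $\eta\log(k/\eta)$.

The order $\eta^2$ cannot be improved if only the accuracy of the inner solver is known. Take $\rM=0$, so that $T$ has a constant value $y$. Start at $x_0=y$ and let $\tilde x_j=y+(-1)^jv$ with $\|v\|_1=\eta$. By induction, $x_j=y-(-1)^jb_jv$, where $b_0=0$ and $b_{j+1}=\alpha-(1-\alpha)b_j\in[0,\alpha]$. Hence $\|x_j-\tilde x_j\|_1=(1+b_j)\eta\ge\eta$ for all $j$.
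\end{remark}

\section{Dual gradient method}

A second algorithm is analyzed in \cite{mrp}, building on \cite{houry,rmpg}. Its convergence proof is already short. We include it for completeness and claim no new idea: Section~\ref{sec:proof-dual} is the argument of \cite{houry,mrp} with a square completed at the outset.

Write $\rM=\rB_1\tp\rB_1-\rB_0\tp\rB_0$, let $\|\cdot\|$ be the Euclidean norm, and define
\[
\ell_\varepsilon(u)\coloneqq\tfrac12\|u\|^2+\min_{x\in\cK}\left\{\tfrac12\|\rB_1x\|^2-u\tp\rB_0x-\varepsilon\sH(x)\right\}.
\]
The inner problem is strictly convex, and we denote its solution by $S(u)$. The following statement combines Theorems~6 and~10 of \cite{mrp}, with $\|\rB_0\|_{1,2}\coloneqq\max_{\|x\|_1\le1}\|\rB_0x\|$.

\begin{theorem}[Dual method]\label{thm:dual}
The function $\ell_\varepsilon$ has gradient $\nabla\ell_\varepsilon(u)=u-\rB_0S(u)$. If $\tau\ge0$ and $u_{j+1}=\rB_0\hat x_j$ with $\|\hat x_j-S(u_j)\|_1\le\tau$ for $0\le j<J$, then
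\[
\min_{0\le j<J}\|\nabla\ell_\varepsilon(u_j)\|^2\le\frac2J\left(\ell_\varepsilon(u_0)-\inf\ell_\varepsilon\right)+\|\rB_0\|_{1,2}^2\tau^2 .
\]
\end{theorem}

\section{Proofs of main results}

All three theorems on AMD are read off from the following lemma.

\begin{lemma}[Residual estimate]\label{lem:main}
For every run of Algorithm~\ref{alg:amd} there are an index $0\le j<J$ and a number $r\in[0,2]$ such that
\[
\|x_j-\tilde x_j\|_1\le r+2\eta\qquad\text{and}\qquad\theta r^2\le\frac{D}{J\alpha}+L\eta r .
\]
\end{lemma}

\begin{proof}
Define points of $\cK$ by $z_0=x_0$ and $z_{j+1}=(1-\alpha)z_j+\alpha T(x_j)$. Since $x_{j+1}-z_{j+1}$ is a convex combination of $x_j-z_j$ and $\tilde x_j-T(x_j)$, induction gives $\|x_j-z_j\|_1\le\eta$. Thus $r_j\coloneqq\|T(x_j)-z_j\|_1\in[0,2]$ satisfies $\|x_j-\tilde x_j\|_1\le r_j+2\eta$.

Fix $j$ and, for $t\in[0,1]$, put
\[
d=T(x_j)-z_j,\qquad w(t)=z_j+td\in\cK,\qquad\psi(t)=x_j\tp\rM w(t)-\varepsilon\sH(w(t)).
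\]
Let $0<t<1$. Then $w_i(t)>0$ whenever $d_i\ne0$. As $\sum_iw_i(t)=1$, the Cauchy--Schwarz inequality gives
\[
\psi''(t)=\varepsilon\sum_{i:\,d_i\ne0}\frac{d_i^2}{w_i(t)}\ge\varepsilon r_j^2 .
\]
By the definition of $T(x_j)$, the convex function $\psi$ is smallest at $1$. So $\psi'\le0$ on $(0,1)$, and therefore $\psi'(t)\le-\int_t^1\psi''\le-\varepsilon(1-t)r_j^2$. Using \eqref{eq:bilinear} and $\|w(t)-x_j\|_1\le\eta+tr_j$, we get
\[
\frac{\mathrm d}{\mathrm dt}F(w(t))=\psi'(t)+(w(t)-x_j)\tp\rM d\le-\varepsilon(1-t)r_j^2+L(\eta+tr_j)r_j .
\]
Now $F$ is continuous on $\cK$, $w(0)=z_j$, and $w(\alpha)=z_{j+1}$, so integrating over $(0,\alpha)$ yields
\begin{equation}\label{eq:descent}
\alpha\left(\theta r_j^2-L\eta r_j\right)\le F(z_j)-F(z_{j+1}).
\end{equation}
The right-hand sides for $0\le j<J$ add up to $F(x_0)-F(z_J)\le D$, so one of them is at most $D/J$. Take this $j$ and $r=r_j$.
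\end{proof}

In the next three proofs, $j$ and $r$ are those given by Lemma~\ref{lem:main}.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-exact}
Since $\alpha L\le\varepsilon/4$ and $\alpha\le1$, we have $\theta\ge\varepsilon-\frac\varepsilon8-\frac\varepsilon2=\frac{3\varepsilon}8$. As $\eta=0$, it follows that $\|x_j-\tilde x_j\|_1^2\le r^2\le 8D/(3J\varepsilon\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:inexact}}\label{sec:proof-inexact}
Here $\theta=3\varepsilon/4$. Using $(r+2\eta)^2=3r^2+6\eta^2-2(r-\eta)^2$ and then $r\le2$, we obtain \eqref{eq:inexact}:
\[
\|x_j-\tilde x_j\|_1^2\le3r^2+6\eta^2\le\frac4\varepsilon\left(\frac D{J\alpha}+2L\eta\right)+6\eta^2 .
\]
If $0<\eta\le\frac12$, then $6\eta^2\le3\eta\le4\eta\log\frac2\eta\le\frac8\varepsilon\left(\omega_\varepsilon(\eta)-L\eta\right)$, because the other two terms of $\omega_\varepsilon(\eta)$ are non-negative. In particular $\omega_\varepsilon(\eta)\ge0$, and \eqref{eq:mrp} follows. \qed

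\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof-sharp}
Put $c=L\eta/\theta$. Either $r\le c$, or $(r-c)^2\le r(r-c)\le D/(J\alpha\theta)$. In both cases $r\le c+\sqrt{D/(J\alpha\theta)}$, and adding $2\eta$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}\label{sec:proof-dual}
Completing the square gives
\[
\ell_\varepsilon(u)=\min_{x\in\cK}\left\{F(x)+\tfrac12\|u-\rB_0x\|^2\right\}.
\]
The minimizer $S(u)$ is continuous in $u$, since it is unique and $\cK$ is compact. Using $S(v)$ as a competitor at $u$, and $S(u)$ as a competitor at $v$, we find
\[
(u-\rB_0S(v))\tp(v-u)\le\ell_\varepsilon(v)-\ell_\varepsilon(u)-\tfrac12\|v-u\|^2\le(u-\rB_0S(u))\tp(v-u),
\]
which proves the gradient formula. Consequently,
\[
\ell_\varepsilon(u_j)=F(S(u_j))+\tfrac12\|\nabla\ell_\varepsilon(u_j)\|^2,\qquad
\ell_\varepsilon(u_{j+1})\le F(S(u_j))+\tfrac12\|\rB_0\|_{1,2}^2\tau^2,
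\]
where the inequality uses $S(u_j)$ as a competitor at $u_{j+1}$. Subtract and average over $0\le j<J$. \qed

\section{Conclusion}

The convergence guarantees for AMD in \cite{mrp} follow from differentiating the EGW objective along a segment of couplings. Placing that segment on the running average of exact EOT solutions lets one computation cover exact and inexact subproblems, and removes the need for a modulus of continuity of the entropy. The resulting error in the residual is linear in the inner accuracy and independent of the support sizes.

We have not determined whether the factor $L/\theta$ in Theorem~\ref{thm:sharp} is necessary. Our results also concern the best iterate and require $\alpha<2\varepsilon/(L+\varepsilon)$, so they do not explain the success of the much larger step sizes used in the experiments of \cite{mrp}.

\end{document}
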